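# One-sided Bernstein inequalities for suprema of Gaussian quadratic forms, with the weak variance up to a logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Bernstein inequality, around the mean, for the supremum of any bounded countable family of quadratic polynomials in Gaussian variables. The classical strong variance is replaced by the weak variance, up to a logarithmic factor, and the linear term of each tail involves the eigenvalues of one sign only. For centred families containing zero, we also determine the upper quantiles of level $e^{-x}$, $x\ge 6$, up to universal constants, with no logarithm and no symmetry assumption. For chaos of order $d\ge3$, the method gives an upper deviation bound with no logarithm and with an optimal exponent.

## Bernstein inequalities for suprema of Gaussian quadratic forms

Choosing among linear estimators by penalization requires a simultaneous bound on many quadratic functions of the noise. For one such function, Bechar [4], following Hanson and Wright [11] and Laurent and Massart [12], gave a Bernstein inequality whose linear term involves only the largest positive eigenvalue for the upper tail, and only the most negative one for the lower tail. For a supremum, the classical inequalities are those of Borell [6] and Arcones and Giné [2]; see Talagrand [18] for random signs. They ignore the signs of the eigenvalues, and their variance term is an expected supremum which grows with the family. Adamczak, Latała and Meller [1] conjectured that a smaller, weak, variance suffices if the expectation is multiplied by a constant. Bednorz, Martynek and Meller [5] recently proved this by means of the majorizing measure theorem.

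We show here that, up to a logarithm, the weak variance governs the fluctuations around the expectation itself, and that the dependence on the signs found in [4] survives the passage to suprema. We then give matching upper and lower bounds for one-sided suprema, and an extension to higher orders. No chaining is used.

Throughout, $z$ is a standard Gaussian vector in $\mathbb R^p$. We write $\|\cdot\|$ for the Euclidean (Hilbert–Schmidt) norm of a vector, matrix or tensor, $\|\cdot\|_q$ for the $L^q$ norm, and $C$ for a universal constant. Let $\mathcal M$ be a nonempty finite or countable set. For $m\in\mathcal M$, let $A_m$ be a symmetric matrix, $b_m$ a vector and $\mathrm{pen}(m)$ a real number, with $\inf_m \mathrm{pen}(m)>-\infty$. Put
$$T_m(z)=z^TA_mz-\operatorname{tr}A_m+b_m^Tz,\qquad Z=\sup_m\,\big(T_m-\mathrm{pen}(m)\big).$$
Let $s^{\pm}=\sup_m\max\{\lambda_{\max}(\pm A_m),0\}$ and $D=\max(s^+,s^-)$, and define
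$$\alpha=\sup_m\|A_m\|,\qquad \beta=\sup_m\|b_m\|,\qquad B=\sup_{\|u\|=1}\mathbb E\sup_m u^TA_mz .$$
The *weak variance* $v^2$ and the *strong variance* $W^2$ are given by
$$v=\alpha+\beta+2B,\qquad W^2=\mathbb E\sup_m\|A_mz\|^2 .$$
We always assume $0<v<\infty$. In $B$ the direction $u$ is fixed before $z$ is drawn, whereas in $W$ it may depend on $z$. One has $D\le\alpha\le W$ and $B\le W$, and the ratio $W/v$ can be arbitrarily large.

**Theorem 1.** *Let $\ell(x)=\log\big(e+(W+D\sqrt x)/v\big)$. For all $x>0$,*
$$\mathbb P\Big[Z>\mathbb EZ+5v\sqrt{x\,\ell(x)}+2s^+x\Big]\le e^{-x},\tag{1}$$
$$\mathbb P\Big[Z<\mathbb EZ-5v\sqrt{x\,\ell(x)}-2s^-x\Big]\le e^{-x}.\tag{2}$$
*In particular,*
$$\operatorname{Var}Z\le C\,v^2\log(e+W/v).\tag{3}$$

To compare with earlier work, suppose that $b_m=0$, that $\mathrm{pen}=0$, and that the family is invariant under a change of sign. Then $Z$ is the norm of a vector-valued chaos. The classical deviation bound is $C(W\sqrt x+Dx)$, and (1)–(2) are never worse, up to a constant. The results of [5] are
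$$W^2\le C\,(v^2+D\,\mathbb EZ),\qquad \|Z\|_x\le C\,(\mathbb EZ+v\sqrt x+Dx)\quad(x\ge1).\tag{4}$$
They bound the variance by $Cv^2(1+D\,\mathbb EZ/v^2)$. Combined with (3), the first of them gives $Cv^2\log(e+D\,\mathbb EZ/v^2)$, so the excess factor is replaced by its logarithm.

For any family of $N\ge3$ forms, Gaussian concentration gives $W\le C\alpha\sqrt{\log N}$. The factor in (3) is then at most of order $\log\log N$. The constant $2$ in front of $s^\pm$ is the one in [4], and it is optimal already for $\pm z_1^2$.

We do not know whether the logarithm can be removed from Theorem 1. For $Z=\max_{m\le N}z_m^2$, the classical inequality bounds the variance by $C\log N$ and (3) bounds it by $C\log\log N$, while the true order is $1$.

A small inflation of the expectation makes the remainder independent of $W$ and of $s^-$.

**Theorem 2.** *For all $0<\varepsilon\le1$ and $x>0$, with probability at least $1-e^{-x}$,*
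$$Z\le \mathbb E\sup_m\big((1+\varepsilon)T_m-\mathrm{pen}(m)\big)+(1+\varepsilon)\Big(v\sqrt{2x\log(4/\varepsilon)}+2s^+x\Big).\tag{5}$$

Taking $\varepsilon=1$ and $\mathrm{pen}=0$ already strengthens the second inequality in (4): the one-sided quantities $\mathbb E\sup T_m$ and $s^+$ replace $\mathbb E\sup|T_m|$ and $D$.

Inequality (5) is the form suited to model selection. If $Y=X\theta+z$, the centred losses of linear estimators $\Psi_mY$ of $\theta$ are forms $T_m$ with $A_m=\Psi_m^T\Psi_m$. A penalty which compensates $(1+\varepsilon)T_m$ in expected supremum then compensates every $T_m$ with high probability, up to the remainder in (5). For the opposite deviations, risk minus loss, one has $s^+=0$ and the remainder is sub-Gaussian.

For one-sided suprema even $v$ may be too large. The next theorem gives the exact order of the quantiles. Put
$$G(x)=\sup_{\|h\|^2\le x}\mathbb E\,Z(z+h),$$
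$$\kappa(x)=\sup_m\ \sup\big\{\operatorname{tr}(A_mM):\ M=M^T\succeq-\mathrm{Id},\ \|M\|^2\le x\big\},$$
and $\Gamma=G+\kappa$.

**Theorem 3.** *Assume that $\mathrm{pen}=0$ and that the family contains the zero form. For all $x\ge6$,*
$$\mathbb P\big[Z>24\,\Gamma(x)\big]\ \le\ e^{-x}\ \le\ \mathbb P\big[Z\ge\Gamma(x)/400\big].$$
*The first inequality holds for all $x>0$.*

Thus, up to constants, a large value of $Z$ has only two possible causes: a deterministic shift of the mean, or a change of covariance adapted to a single form.

One always has $\Gamma(x)\le\mathbb EZ+v\sqrt x+s^+x$, but the gap can be large. Take the zero form together with $T_m=1-z_m^2+2z_0z_m$, $1\le m\le N$. Then $Z\le1+z_0^2$ and $\Gamma(x)\le Cx$ for $x\ge1$, whereas $v$ is of order $\sqrt{\log N}$ and $\mathbb E\sup|T_m|$ is of order $\log N$.

In higher orders the logarithm of Theorem 1 disappears. Define the symmetric Hermite tensors $\mathbf H_n$ by
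$$e_u(z):=e^{u^Tz-\|u\|^2/2}=\sum_{n\ge0}\frac{\langle u^{\otimes n},\mathbf H_n(z)\rangle}{n!}.$$

**Theorem 4.** *Let $d\ge3$, let $(A_m)_{m\in\mathcal M}$ be a bounded family of symmetric $d$-tensors, and let $Z=\sup_m\langle A_m,\mathbf H_d(z)\rangle$. Put*
$$v_j=\sup_{\|M\|=1}\mathbb E\sup_m\langle A_m,M\otimes\mathbf H_{d-j}(z)\rangle,\qquad v(x)=\sum_{j=1}^d x^{j/2}v_j,$$
*where $M$ runs over $j$-tensors. There is a constant $C_d$, depending only on $d$, such that for all $x\ge2$,*
$$\big\|(Z-\mathbb EZ)_+\big\|_x\le C_d\Big(v(x)+v(x)^{2/d}\,(\mathbb EZ)^{1-2/d}\Big).\tag{6}$$
*The exponent $1-2/d$ of $\mathbb EZ$ cannot be lowered.*

The proofs are given in the appendix. They follow a change of measure along the Ornstein–Uhlenbeck flow, as in Bakry and Émery [3], Otto and Villani [15] and Ledoux, Nourdin and Peccati [13]. They also use a rotation of two Gaussian vectors, in the manner of Maurey and Pisier [16]. The comparison with mixtures of Gaussian shifts in Theorem 3 is in the spirit of Eldan [9]. The step that produces the weak variance is to make the direction in which $Z$ is differentiated independent of the Gaussian vector on which $A_m$ acts.

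We end with a consequence for correlated Gaussian variables. It is a superconcentration criterion in terms of a localized Gaussian width. Criteria based on hypercontractivity can be found in [8, 17, 20].

**Corollary 5.** *Let $X_m=a_m^Tz$, $m\le N$, with $\max_m\|a_m\|=1$. Put $X^*=\max_m|X_m|$, $w=\|X^*\|_2$ and*
$$\delta=\frac1w\sup_{\|u\|=1}\mathbb E\max_m|a_m^Tu|\,|X_m|\in(0,1].$$
*Then $\operatorname{Var}X^*\le C\delta^2\log(e/\delta)$.*

*Proof.* Take $A_m=a_ma_m^T$, $b_m=0$ and $\mathrm{pen}(m)=-\|a_m\|^2$, so that $Z=(X^*)^2$ and $W\le w$. Choosing for $u$ an $a_m$ of unit length gives $\delta w\ge\sqrt{2/\pi}$. Hence $v\le1+2\delta w\le4\delta w$. Moreover,
$$\operatorname{Var}X^*\le\mathbb E(X^*-w)^2\le w^{-2}\operatorname{Var}Z .$$
Now apply (3), whose right side increases with $v$ and with $W$. ∎

## Appendix A. Proof of Theorems 1 and 2

Let $P_rf(y)=\mathbb Ef(e^{-r}y+\sqrt{1-e^{-2r}}\,z)$ be the Ornstein–Uhlenbeck semigroup. For a bounded measurable $g$, write $g_r=P_rg$. For $r>0$ this function is smooth, with bounded derivatives of all orders.

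Let $\mathcal G$ be the set of measurable functions $g$ with $\mathbb Eg=1$ and $0<\inf g\le\sup g<\infty$. For $g\in\mathcal G$, put
$$K=K(g)=\mathbb E[g\log g],\qquad V_r=\nabla\log g_r,$$
$$I(r)=\mathbb E\big[g_r\|V_r\|^2\big],\qquad J(r)=\mathbb E\big[g_r\|\nabla V_r\|^2\big].$$

We need three lemmas, which are proved at the end of the paper. The first is Marton's argument [14], and the second is standard.

**Lemma A.1.** *Let $\Phi$ be integrable and let $\psi$ be continuous and nondecreasing on $[0,\infty)$. If $\mathbb E[g\Phi]\le\psi(K(g))$ for all $g\in\mathcal G$, then $\mathbb P[\Phi>\psi(x)]\le e^{-x}$ for all $x>0$.*

**Lemma A.2.** *For $g\in\mathcal G$, the function $e^{2r}I(r)$ is nonincreasing, and*
$$\int_0^\infty I(r)\,dr\le K,\qquad\int_0^\infty(e^{2r}-1)J(r)\,dr\le K,\qquad\nabla V_r\succeq-\frac{\mathrm{Id}}{e^{2r}-1}.$$

**Lemma A.3.** *Let $g$ be bounded and measurable, $r>0$, $\rho=e^{-r/2}$ and $\sigma=\sqrt{1-\rho^2}$. Write $z=\rho y+\sigma\xi$, with $y$ and $\xi$ independent standard Gaussian vectors. For every $u\in\mathbb R^p$,*
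$$e_u(z)\,\nabla g_r(z)=\rho\,\mathbb E\big[e_{u/\sigma}(\xi)\,\nabla g_{r/2}(y+\rho u)\,\big|\,z\big].\tag{A.1}$$
*In particular,*
$$\nabla g_r(z)\,z^T=\frac\rho\sigma\,\mathbb E\big[\nabla g_{r/2}(y)\,\xi^T\,\big|\,z\big]+\nabla^2g_r(z).\tag{A.2}$$

Both theorems rest on the following estimates.

**Proposition A.4.** *Let $t>0$ and $\Lambda(t)=-\log(1-e^{-t})$. For every $g\in\mathcal G$,*
$$\pm\big(\mathbb E[g\,P_tZ]-\mathbb EZ\big)\le v\sqrt{2\Lambda(t)K}+2s^\pm K,\tag{A.3}$$
$$\big|\mathbb E[g\,(Z-P_tZ)]\big|\le\big(\beta+2W+2D\sqrt{2K}\big)\sqrt{tK}.\tag{A.4}$$

*Proof.* The function $Z$ has at most quadratic growth, and the parameters of a subfamily do not exceed those of the whole family. By monotone convergence we may therefore assume that $\mathcal M$ is finite.

Let $\hat m=\hat m(z)$ be a measurable maximizer. The function $Z$ is locally Lipschitz, and $\nabla Z=2A_{\hat m}z+b_{\hat m}$ almost everywhere. Symmetry of the semigroup and integration by parts give
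$$\frac d{dr}\,\mathbb E[g\,P_rZ]=-\mathbb E\langle\nabla Z,\nabla g_r\rangle .\tag{A.5}$$
Since $\hat m$ is a function of $z$, identity (A.2) yields
$$\mathbb E\langle\nabla Z,\nabla g_r\rangle=\frac{2\rho}\sigma\,\mathbb E\big[\nabla g_{r/2}(y)^TA_{\hat m}\xi\big]+2\,\mathbb E\operatorname{tr}(A_{\hat m}\nabla^2g_r)+\mathbb E\big[b_{\hat m}^T\nabla g_r\big].\tag{A.6}$$

In the first term, replace $\hat m$ by a supremum over $m$ and condition on $y$. The vector $\xi$ is independent of $y$, so the definition of $B$ applies to the direction of $\pm\nabla g_{r/2}(y)$. Hence
$$\pm\,\mathbb E\big[\nabla g_{r/2}(y)^TA_{\hat m}\xi\big]\le B\,\mathbb E\|\nabla g_{r/2}\|\le B\sqrt{I(r/2)}.$$
For the second term, the formula $\nabla^2g_r=g_r(\nabla V_r+V_rV_r^T)$ gives
$$\pm\,\mathbb E\operatorname{tr}(A_{\hat m}\nabla^2g_r)\le\alpha\sqrt{J(r)}+s^\pm I(r).$$
The third term has absolute value at most $\beta\sqrt{I(r)}\le\beta\rho\sqrt{I(r/2)}$, by Lemma A.2. As $\rho\le\rho/\sigma=(e^r-1)^{-1/2}$, we obtain
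$$\pm\,\mathbb E\langle\nabla Z,\nabla g_r\rangle\le(2B+\beta)\sqrt{\frac{I(r/2)}{e^r-1}}+2\alpha\sqrt{J(r)}+2s^\pm I(r).\tag{A.7}$$

Now $\int_t^\infty(e^r-1)^{-1}dr=\Lambda(t)$ and $\int_t^\infty(e^{2r}-1)^{-1}dr\le\Lambda(t)/2$. The Cauchy–Schwarz inequality and Lemma A.2 give
$$\int_t^\infty\sqrt{\frac{I(r/2)}{e^r-1}}\,dr\le\sqrt{2\Lambda(t)K},\qquad 2\int_t^\infty\sqrt{J(r)}\,dr\le\sqrt{2\Lambda(t)K}.$$
Integrate (A.7) over $[t,\infty)$ and use (A.5). Since $\mathbb E[g\,P_rZ]\to\mathbb EZ$ as $r\to\infty$, this proves (A.3).

For (A.4), note that $z\mapsto\sup_m\|A_mz\|$ is $D$-Lipschitz and that $K(g_r)\le K$. The transportation inequality (F2), recalled at the end, gives
$$\big(\mathbb E[g_r\|\nabla Z\|^2]\big)^{1/2}\le\beta+2W+2D\sqrt{2K}.$$
So $|\mathbb E\langle\nabla Z,\nabla g_r\rangle|$ is at most this quantity times $\sqrt{I(r)}$. Integrate over $[0,t]$ and use $\int_0^t\sqrt{I(r)}\,dr\le\sqrt{tK}$. ∎

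*Proof of Theorem 1.* Fix $x>0$ and write $\ell=\ell(x)\ge1$. Put
$$R=1+3(W+D\sqrt x)/v\le3e^{\ell},\qquad t=R^{-2}\le1 .$$
By Proposition A.4, Lemma A.1 applies to $\Phi=\pm(Z-\mathbb EZ)$ with
$$\psi(K)=v\sqrt{2\Lambda(t)K}+2s^\pm K+\big(\beta+2W+2D\sqrt{2K}\big)\sqrt K/R .$$
At $K=x$ the last term is at most $v\sqrt x$. Since $1-e^{-t}\ge t/2$,
$$2\Lambda(t)\le2\log(2R^2)\le2\log18+4\ell\le10\,\ell .$$
Thus $\psi(x)\le(\sqrt{10}+1)\,v\sqrt{x\ell}+2s^\pm x$, which proves (1) and (2).

Finally, $s^\pm\le D\le v$, so $\ell(x)\le\log(e+W/v)+\log(1+\sqrt x)$. Integrating the two tail bounds gives (3). ∎

*Proof of Theorem 2.* Write $Q_m=z^TA_mz-\operatorname{tr}A_m$, so that
$$P_tQ_m=e^{-2t}Q_m,\qquad P_t(b_m^Tz)=e^{-t}b_m^Tz.\tag{A.8}$$
Choose $t$ with $e^{2t}=1+\varepsilon$. By concavity, $1-(1+\varepsilon)^{-1/2}\ge\varepsilon/4$ for $\varepsilon\in[0,1]$. Hence $\Lambda(t)\le\log(4/\varepsilon)$. Put
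$$\tilde Z=\sup_m\big(e^{2t}Q_m+e^tb_m^Tz-\mathrm{pen}(m)\big).$$
By (A.8) and positivity of $P_t$, we have $Z\le P_t\tilde Z$ pointwise.

The parameters $v$ and $s^+$ of the new family are at most $1+\varepsilon$ times the old ones. Therefore (A.3) and Lemma A.1 show that, with probability at least $1-e^{-x}$,
$$P_t\tilde Z\le\mathbb E\tilde Z+(1+\varepsilon)\Big(v\sqrt{2x\log(4/\varepsilon)}+2s^+x\Big).$$
The function $\lambda\mapsto\mathbb E\sup_m(e^{2t}Q_m+\lambda b_m^Tz-\mathrm{pen}(m))$ is convex, and it is even because $-z$ has the law of $z$. Its value at $e^t$ is thus at most its value at $e^{2t}$. That is,
$$\mathbb E\tilde Z\le\mathbb E\sup_m\big((1+\varepsilon)T_m-\mathrm{pen}(m)\big),$$
and (5) follows. ∎

## Appendix B. Proof of Theorem 3

Here $Z\ge0$, and the functions $G$ and $\kappa$ are nonnegative and nondecreasing.

*Scaling.* Put $Z_t=\sup_mP_tT_m$ and $q_t=(1+e^{-t})/2$. By (A.8),
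$$T_m(z)=e^{2t}\big(q_t\,P_tT_m(z)+(1-q_t)\,P_tT_m(-z)\big).$$
Together with positivity of the semigroup, this gives, for $t,t'\ge0$,
$$Z(z)\le e^{2t}\big(q_tZ_t(z)+(1-q_t)Z_t(-z)\big),\qquad Z_{t+t'}\le P_{t'}Z_t .\tag{B.1}$$
In particular $Z_t\le P_tZ$. Since $\mathbb E(P_tZ)(\pm(z+h))=\mathbb EZ(z\pm e^{-t}h)$, it follows that $G(e^{2t}x)\le e^{2t}G(x)$. Rescaling $M$ gives $\kappa(e^{2t}x)\le e^t\kappa(x)$. Therefore
$$\phi(x')\le\max(1,x'/x)\,\phi(x)\qquad\text{for }\phi\in\{G,\kappa,\Gamma\},\ x>0,\ x'\ge0.\tag{B.2}$$

*Upper bound.* Let $g\in\mathcal G$ and $\tau=\frac12\log2$. By Lemma A.2,
$$K\ge I(\tau)\int_0^\tau e^{2(\tau-r)}dr=\tfrac12I(\tau).$$
Also $\int_\tau^{2\tau}(e^{2r}-1)\,dr=1-\tau>\frac12$. The same lemma therefore provides $r\in[\tau,2\tau]$ such that, with $V=V_r$,
$$I(r)\le2K,\qquad J(r)\le2K,\qquad\nabla V\succeq-\mathrm{Id}.\tag{B.3}$$

Let $y$ have density $g_r$ with respect to the standard Gaussian measure, and let $\xi$ be an independent standard Gaussian vector. Put
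$$w=\frac{y+\xi}{\sqrt2},\qquad\eta=\frac{y-\xi}{\sqrt2},\qquad\zeta=\xi+\frac12V(y).$$
The vector $w$ has density $g_{r+\tau}$ with respect to the Gaussian measure. Given $w$, the vector $\eta$ has a Lebesgue density proportional to $e^{-U}$, where
$$U(\eta)=\tfrac12\|\eta\|^2-\log g_r\Big(\frac{w+\eta}{\sqrt2}\Big).$$
We have $\nabla U=\eta-V(y)/\sqrt2$ and $\nabla^2U=\mathrm{Id}-\frac12\nabla V(y)$. In particular $\zeta=(w-\nabla U)/\sqrt2$.

Integration by parts gives $\mathbb E[\nabla U\mid w]=0$ and $\mathbb E[\nabla U\,\nabla U^T\mid w]=\mathbb E[\nabla^2U\mid w]$. Hence
$$\mathbb E[\zeta\mid w]=\frac w{\sqrt2},\qquad\mathbb E[\zeta\zeta^T-\mathrm{Id}\mid w]=\frac12(ww^T-\mathrm{Id})-\frac14\,\mathbb E[\nabla V(y)\mid w].$$
By (A.8), this means that for every $m$,
$$P_\tau T_m(w)=\mathbb E\Big[T_m(\zeta)+\tfrac14\operatorname{tr}\big(A_m\nabla V(y)\big)\ \Big|\ w\Big].\tag{B.4}$$

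Take the supremum over $m$, and then the expectation. Given $y$, the vector $\zeta$ is a standard Gaussian vector shifted by the constant $V(y)/2$. By (B.2) and (B.3),
$$\begin{aligned}\mathbb EZ_\tau(w)&\le\mathbb E\,G\big(\tfrac14\|V(y)\|^2\big)+\tfrac14\,\mathbb E\,\kappa\big(\|\nabla V(y)\|^2\big)\\&\le G(x)\Big(1+\frac{I(r)}{4x}\Big)+\frac{\kappa(x)}4\Big(1+\frac{J(r)}x\Big)\le\Gamma(x)\Big(1+\frac K{2x}\Big).\end{aligned}$$

Put $t=r+2\tau$, so that $e^{2t}\le16$. The second inequality in (B.1) gives
$$\mathbb E[gZ_t]\le\mathbb E[g_{r+\tau}Z_\tau]=\mathbb EZ_\tau(w)\le\Gamma(x)\Big(1+\frac K{2x}\Big).$$
The density $g(-\,\cdot)$ has the same $K$, $I$ and $J$ as $g$, so it satisfies the same bound with the same $t$. The first inequality in (B.1) now yields
$$\mathbb E[gZ]\le16\,\Gamma(x)\Big(1+\frac K{2x}\Big)\qquad\text{for all }g\in\mathcal G .$$
By Lemma A.1, $\mathbb P[Z>24\,\Gamma(x)]\le e^{-x}$.

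*Lower bound.* We adapt Borell's comparison of moments [6]. Let $k\ge x\ge2$, and choose $t$ with $e^{2t}=(k-1)/(x-1)$. By (B.1) and hypercontractivity (F3),
$$\|Z\|_k\le e^{2t}\|P_tZ\|_k\le\frac{k-1}{x-1}\,\|Z\|_x .\tag{B.5}$$
Thus $\|Z\|_k\le\max(1,2k/x)\|Z\|_x$ for all $k\ge1$.

Since $v>0$, we have $\|Z\|_x>0$. With $\lambda=x/(4e\|Z\|_x)$, the inequality $k!\ge(k/e)^k$ gives
$$\mathbb Ee^{\lambda Z}\le\sum_{k\ge0}\frac{(x/4e)^k+(k/2e)^k}{k!}\le e^{x/(4e)}+2\le e^x .$$
By (F4), every probability measure $\nu$ whose relative entropy with respect to $N(0,\mathrm{Id})$ is at most $x$ satisfies
$$\int Z\,d\nu\le2x/\lambda=8e\|Z\|_x .$$

This applies to $N(h,\mathrm{Id})$ when $\|h\|^2\le x$, so $G(x)\le8e\|Z\|_x$. It also applies to $N(0,\mathrm{Id}+M/2)$ when $M\succeq-\mathrm{Id}$ and $\|M\|^2\le x$. Indeed, the relative entropy of this measure is at most $\|M\|^2/8$, because $a-\log(1+a)\le a^2$ for $a\ge-\frac12$. Under it $T_m$ has mean $\frac12\operatorname{tr}(A_mM)$, so $\kappa(x)\le16e\|Z\|_x$. Altogether, $\Gamma(x)\le24e\|Z\|_x$.

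By (B.5), $\|Z\|_{2x}\le3\|Z\|_x$. The Paley–Zygmund inequality, applied to $Z^x$, gives
$$\mathbb P\Big[Z\ge\frac{\Gamma(x)}{48e}\Big]\ge\mathbb P\Big[Z\ge\tfrac12\|Z\|_x\Big]\ge(1-2^{-x})^2\,9^{-x}\ge e^{-3x}\qquad(x\ge2).$$
For $x\ge6$, apply this at $x/3$. Since $\Gamma(x)\le3\Gamma(x/3)$ and $144e<400$, the theorem follows. ∎

## Appendix C. Proof of Theorem 4

We first show that
$$\|P_tZ-\mathbb EZ\|_x\le C_d\,v(x)\,t^{1-d/2}\qquad(0<t\le1).\tag{C.1}$$
By monotone convergence and Fatou's lemma we may assume that $\mathcal M$ is finite. Let $\hat m$ be a measurable maximizer. Let $x'=x/(x-1)$, and let $g$ be bounded with $\|g\|_{x'}\le1$. We keep the notation of Lemma A.3.

For a $j$-tensor $M$ and a fixed point $y$, differentiating the Gaussian kernel gives
$$\langle M,\nabla^jg_{r/2}(y)\rangle=(\rho/\sigma)^j\,\mathbb E_\xi\big[g(\rho y+\sigma\xi)\,\langle M,\mathbf H_j(\xi)\rangle\big].$$
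By (F3), $\|\langle M,\mathbf H_j\rangle\|_x\le\sqrt{j!}\,x^{j/2}\|M\|$. Hölder's inequality then gives
$$\|\nabla^jg_{r/2}\|\le\sqrt{j!}\,x^{j/2}\sigma^{-j}\big(P_{r/2}|g|^{x'}\big)^{1/x'}$$
pointwise. By Jensen's inequality,
$$\mathbb E\|\nabla^jg_{r/2}\|\le\sqrt{j!}\,x^{j/2}\sigma^{-j}.\tag{C.2}$$

Almost everywhere, $\langle\nabla Z,\nabla g_r\rangle=d\,\langle A_{\hat m},\nabla g_r\otimes\mathbf H_{d-1}\rangle$. Differentiate (A.1) $d-1$ times at $u=0$, and pair the result with the symmetric tensor $A_{\hat m}$. This gives
$$\mathbb E\langle\nabla Z,\nabla g_r\rangle=d\sum_{j=1}^d\binom{d-1}{j-1}\frac{\rho^j}{\sigma^{d-j}}\,\mathbb E\big\langle A_{\hat m},\nabla^jg_{r/2}(y)\otimes\mathbf H_{d-j}(\xi)\big\rangle .$$
Conditioning on $y$ bounds the $j$-th expectation by $v_j\,\mathbb E\|\nabla^jg_{r/2}\|$. By (C.2), the whole expression is at most $C_d\,v(x)\,\rho\,\sigma^{-d}$. Formula (A.5), which remains valid here, yields
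$$\mathbb E\big[g\,(P_tZ-\mathbb EZ)\big]\le C_d\,v(x)\int_t^\infty\frac{e^{-r/2}}{(1-e^{-r})^{d/2}}\,dr .$$
As $d\ge3$, the integral is at most $C_d\,t^{1-d/2}$. Taking the supremum over $g$ proves (C.1).

Since $P_t\mathbf H_d=e^{-dt}\mathbf H_d$, we have $Z\le e^{dt}P_tZ$. Also $\mathbb EZ\ge0$. Hence, for $0<t\le1$,
$$\|(Z-\mathbb EZ)_+\|_x\le(e^{dt}-1)\,\mathbb EZ+e^{dt}\|P_tZ-\mathbb EZ\|_x\le C_d\big(t\,\mathbb EZ+v(x)\,t^{1-d/2}\big).$$
Choose $t=1$ if $\mathbb EZ\le v(x)$, and $t=(v(x)/\mathbb EZ)^{2/d}$ otherwise. This proves (6).

For optimality, let $A_m$ be the $d$-th tensor power of the $m$-th coordinate vector, $m\le N$. Then $Z=\max_{m\le N}\mathrm{He}_d(z_m)$, where $\mathrm{He}_d$ is the monic Hermite polynomial. Bounding a maximum by a Euclidean norm gives $v_j\le\sqrt{(d-j)!}$, while $\mathbb EZ$ is of order $(\log N)^{d/2}$.

With probability tending to one, $Z$ is the value of $\mathrm{He}_d$ at $\max_mz_m$ if $d$ is odd, and at $\max_m|z_m|$ if $d$ is even. These maxima are of order $\sqrt{\log N}$, with Gumbel fluctuations on the scale $1/\sqrt{\log N}$. It follows that, for large $N$,
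$$\mathbb E(Z-\mathbb EZ)_+=\tfrac12\,\mathbb E|Z-\mathbb EZ|\ge c_d(\log N)^{d/2-1}$$
with $c_d>0$. The right side is of order $(\mathbb EZ)^{1-2/d}$. ∎

### Remaining technical details

*Proof of Lemma A.1.* Let $\Omega=\{\Phi>\psi(x)\}$, and suppose that $\mathbb P[\Omega]>0$. Apply the hypothesis to $g=\delta+(1-\delta)\mathbf 1_\Omega/\mathbb P[\Omega]$, and let $\delta\downarrow0$. This gives
$$\psi(x)<\mathbb E[\Phi\mid\Omega]\le\psi\big(-\log\mathbb P[\Omega]\big).$$
Since $\psi$ is nondecreasing, $-\log\mathbb P[\Omega]>x$. ∎

*Proof of Lemma A.2.* The first identity in (F1) gives $\int_0^\infty I\le K$. The second reads $(e^{2r}I)'=-2e^{2r}J$. Hence $e^{2r}I$ is nonincreasing, and
$$I(r)\ge2e^{-2r}\int_r^\infty e^{2a}J(a)\,da .$$
Integrating in $r$ gives the bound on $J$. Finally,
$$g_r(y)\exp\Big(\frac{\|y\|^2}{2(e^{2r}-1)}\Big)$$
is a positive mixture of exponentials of linear functions of $y$. Its logarithm is therefore convex, which is the last assertion. ∎

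*Proof of Lemma A.3.* The vector $\eta=\sigma y-\rho\xi$ is standard Gaussian and independent of $z$. We have $y=\rho z+\sigma\eta$ and $\xi=\sigma z-\rho\eta$, so
$$e_{u/\sigma}(\xi)=e_u(z)\,e_{-\rho u/\sigma}(\eta).$$
Conditioning on $z$ amounts to integrating in $\eta$, and the factor $e_{-\rho u/\sigma}(\eta)$ shifts the mean of $\eta$ to $-\rho u/\sigma$. This shift cancels the term $\rho u$ in the argument of $\nabla g_{r/2}$. The right side of (A.1) therefore equals
$$\rho\,e_u(z)\,P_{r/2}(\nabla g_{r/2})(z)=e_u(z)\,\nabla g_r(z).$$
All derivatives of $g_{r/2}$ are bounded, so (A.1) may be differentiated in $u$ under the integral any number of times. One differentiation at $u=0$, together with $\nabla^2g_r=\rho^2P_{r/2}\nabla^2g_{r/2}$, gives (A.2). ∎

### Classical Gaussian results used above

Accounts of these results can be found in [3, 7].

**(F1) Entropy dissipation** [3]. For $g\in\mathcal G$ and $r>0$,
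$$\frac d{dr}K(g_r)=-I(r),\qquad I'(r)=-2I(r)-2J(r).$$

**(F2) Transportation** [19]. For $g\in\mathcal G$, one can couple $z$ with a vector $y$ of density $g$, relative to the Gaussian measure, so that $\mathbb E\|y-z\|^2\le2K(g)$. Hence every $L$-Lipschitz function $f$ satisfies $(\mathbb E[gf^2])^{1/2}\le\|f\|_2+L\sqrt{2K(g)}$.

**(F3) Nelson's hypercontractivity** (see [10]). If $1<x\le k$ and $e^{2t}\ge(k-1)/(x-1)$, then $\|P_tf\|_k\le\|f\|_x$.

**(F4) Entropy inequality.** If $\nu$ has relative entropy $K$ with respect to the standard Gaussian measure and $f\ge0$, then $\int f\,d\nu\le K+\log\mathbb Ee^f$.
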